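\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cA{\mathcal{A}}
\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}
\newcommand{\nH}[1]{\|#1\|_{\mathcal H}}

\begin{document}

\title{Minimax rates for the invariant density of jump-diffusion processes
without uniform mixing assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pointwise estimation of the invariant density of a stationary
diffusion in dimension $d\in\{1,2\}$, observed on $[0,T]$. The noise is additive,
with a non-degenerate Brownian part and a positive, light-tailed L\'evy density.
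For a fixed drift, the quadratic risk of the kernel estimator is known to be
$O((\log T)^{d-1}/T)$. We ask what holds uniformly over the bounded Lipschitz
confining drifts when only the invariant density is constrained. Under a H\"older
constraint alone, the minimax risk does not tend to zero. We then add a
sufficiently large bound on the exponential moment of order $\kappa$. If the
L\'evy density is of order $e^{-\lambda|z|}$, $\kappa<\lambda$, and the smoothness
is at least one, the minimax risk is of exact order
\[
\frac{(\log T)^{d-1}}{T}+\big(T(\log T)^{\frac{d-1}{2}}\big)^{-\frac{2\kappa}{\lambda-\kappa}} .
\]
The known rates are therefore minimax if and only if $\kappa\ge\lambda/3$. For
centred isotropic Gaussian jumps we also find the exact order, which is slower
than any power of $T$. For isotropic smoothness below one and stable-like small
jumps, the rate has a further term, which can depend on the Blumenthal--Getoor
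index. A kernel estimator attains all these rates.
\end{abstract}

\noindent{\bf Keywords:} Minimax lower bound, invariant density, L\'evy driven
SDE, metastability, non-local Poincar\'e inequality

\section{Introduction}

The invariant density of an ergodic diffusion can be estimated from a continuous
record faster than a density can be estimated from an independent sample. This
paper is about the uniformity of this fact for the equation
\begin{equation}\label{model}
dX_t=b(X_t)\,dt+a\,dB_t+\int_{\R^d\setminus\{0\}}z\,\tilde N(dt,dz),
\qquad d\in\{1,2\}.
\end{equation}
Here $a$ is a constant invertible matrix, $B$ is a Brownian motion, and $\tilde N$
is an independent compensated Poisson measure with intensity $F(z)\,dz\,dt$. A
stationary path is observed on $[0,T]$, the drift $b$ is unknown, and the target
is the value of the invariant density $\mu_b$ at a point $x_0$.

The rate $\frac1T$ for a scalar process goes back to Castellana and Leadbetter
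\cite{CL}; see \cite{Kut} for continuous diffusions. With jumps, Amorino and
Gloter \cite{AG1} obtained the rate $\frac{\log T}{T}$ for $d=2$, and Amorino and
Nualart \cite{AN} the rate $\frac1T$ for $d=1$. Higher dimensions are treated in
\cite{Am}, and the sup-norm risk in \cite{DST}. The paper \cite{AN} also considers
the class $\Sigma(\beta,\cL)$ of all bounded, Lipschitz, confining drifts whose
invariant density lies in a given H\"older ball. For jumps of finite activity, it
gives the minimax lower bounds $\frac cT$ for $d=1$ and, in sup-norm,
$\frac{c\log T}{T}$ for $d=2$.

These results do not determine the minimax risk, because the constants in the
upper bounds depend on $b$ through the mixing rate. Their uniform control is
described as an open question in \cite[Section 3]{Am}. For continuous diffusions,
uniform bounds have been obtained by prescribing a spectral gap \cite{DR,St}, or
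by fixing the constants in the growth and confinement conditions on the drift
\cite{AG2}. The last paper also proves the pointwise lower bound
$\frac{c\log T}{T}$ in the plane. We keep instead the usual convention of density
estimation, which is that of $\Sigma(\beta,\cL)$: quantitative constraints are
placed on the density only.

We first show that the lower bounds of \cite{AN} can be raised to a positive
constant: no estimator is uniformly consistent on $\Sigma(\beta,\cL)$. The reason
is that mass can be hidden far away, which suggests adding a moment bound
$\int V\mu_b\le M$. Without jumps this does not help (Remark \ref{nojumps}). With
jumps it does, and the rate is governed by the overlap
\[
q(x)=\int_{\R^d}\min\{V(x)\bar F(y),\,\bar F(y-x)\}\,dy,\qquad \bar F:=\min(F,1).
\]
To interpret it, think of a drift with a main well at the origin and a second well
at $x$, carrying the largest permitted mass, of order $1/V(x)$. A jump that lands
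at $y$ is brought back by the drift to one of the wells. The exchange between them
is smallest when $y$ is assigned to the well that sends more jumps there, and the
rate of escape from the second well is then of order $q(x)$.

We prove upper and lower bounds in terms of this overlap for general light-tailed
$F$, and deduce exact rates when $V(x)=e^{\kappa|x|}$ and $M$ is large. For
instance, let $d=1$, $\beta\ge1$, $F(z)=e^{-\lambda|z|}$ and $\kappa<\lambda$. The
minimax quadratic and absolute risks are then of respective orders
\[
T^{-\min\{1,\frac{2\kappa}{\lambda-\kappa}\}}\qquad\text{and}\qquad
T^{-\min\{\frac12,\frac{2\kappa}{\lambda+\kappa}\}},
\]
and both change regime at $\kappa=\lambda/3$. One conclusion of \cite{AN} is that
the Blumenthal--Getoor index $\alpha$ does not affect the rate when $\beta\ge1$.
We find that it can do so for rougher densities. For stable-like small jumps and
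isotropic smoothness $s<1$, a polynomial loss due to roughness occurs exactly when
$s<\min\{\frac d2,\frac{d^2}{d+2\alpha}\}$.

The upper bound uses neither mixing coefficients nor bounds on the transition
density. It combines the classical resolvent method for additive functionals (see
\cite{KLO}) with a weighted Poincar\'e inequality for the jump part of the energy.
Inequalities for such non-local forms are studied in \cite{MRS,CW,W}. The closest
argument is that of Wang \cite{W}, who compares two points through a single jump.
We compare them through a common landing point, in the spirit of the path method
of \cite{DS}. For the lower bound we prescribe the density and solve the
stationary equation for the drift, as in \cite{DGY,Am,AN}. The new ingredient is a
two-well density whose background is the integrand of $q(x)$. Finite jump activity
is not required.

Section \ref{S2} contains the assumptions and the statements. Four lemmas are
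established in Section \ref{S3}, and the main results are proved in Section
\ref{S4}.

The letters $c,C$ stand for positive constants whose value may vary. They may
depend on $a,F,V,M,\beta,\cL,x_0$ and the kernel, but not on $T$ or on the unknown
drift. We write $f\asymp g$ if $cg\le f\le Cg$, and $B(x,r)$ for an open ball.

\section{Model assumptions and main results}\label{S2}

We consider equation \eqref{model}. A constant invertible jump coefficient, as in
\cite{AN}, can be absorbed into $F$. The H\"older ball $\mathcal H_d(\beta,\cL)$,
with $\beta,\cL\in(0,\infty)^d$, consists of the functions $f$ such that, for all
$i\le d$, $0\le k\le\lfloor\beta_i\rfloor$ and $t\in\R$,
\[
\|\partial_i^kf\|_\infty\le\cL_i,\qquad
\|\partial_i^{\lfloor\beta_i\rfloor}f(\cdot+te_i)-\partial_i^{\lfloor\beta_i\rfloor}f\|_\infty
\le\cL_i|t|^{\beta_i-\lfloor\beta_i\rfloor}.
\]
It is the unit ball of a translation invariant norm $\nH{\cdot}$, and
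$\nH f\le C\|f\|_{C^{k_0}}$ for $k_0:=1+\max_i\lfloor\beta_i\rfloor$. We use the
following assumptions.

\begin{enumerate}
\item[{\bf A1}] $b$ is bounded and Lipschitz, and
$\limsup_{|x|\to\infty}\langle x,b(x)\rangle/|x|<0$.
\item[{\bf A2}] $F$ is bounded away from zero on bounded subsets of
$\R^d\setminus\{0\}$, and $F(z)\le C|z|^{-d-\alpha}$ for some $\alpha\in(0,2)$.
\item[{\bf A3}] There is $\lambda>0$ such that
$F(tz)\le Ce^{-\lambda(t-1)|z|}F(z)$ for $|z|\ge1$ and $t\ge1$.
\item[{\bf A4}] $V:\R^d\to[1,\infty)$ is continuous, and there is
$\kappa\in(0,\lambda)$ such that $V(x+y)\le Ce^{\kappa|y|}V(x)$ for all $x,y$.
\item[{\bf A5}] One of the following holds.
\begin{enumerate}
\item $\beta_i\ge1$ for all $i$. We then set $s:=1$ and $D:=d$.
\item $\beta_i=s\in(0,1)$ for all $i$ and, if $\alpha>s$, then
$F(z)\ge c|z|^{-d-\alpha}$ for $|z|\le1$. We then set
$D:=d\min\{1,\frac{d+s}{d+\alpha}\}$.
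\end{enumerate}
\end{enumerate}

Assumption {\bf A1} is qualitative: the constants in it depend on $b$. By
Girsanov's theorem the transition probabilities are equivalent to Lebesgue
measure, so there is at most one invariant probability. Let $\Sigma(\beta,\cL)$ be
the set of drifts that satisfy {\bf A1} and have an invariant probability density
$\mu_b\in\mathcal H_d(\beta,\cL)$. Up to a factor $2$ in $\cL$, this is the class
of \cite{Am,AN}. We set
\[
\Sigma_{V,M}:=\Big\{b\in\Sigma(\beta,\cL):\int V\mu_b\le M\Big\},\qquad
\cR^{(k)}_T:=\inf_{\tilde\mu_T}\sup_{b\in\Sigma_{V,M}}
\E_b|\tilde\mu_T-\mu_b(x_0)|^k ,
\]
for $k=1,2$. Here $\P_b$ and $\E_b$ refer to the stationary solution on $[0,T]$,
and the infimum is over all estimators, which may depend on $a$ and $F$.

Put $\bar F:=\min(F,1)$, with $\bar F(0):=1$. We need its local envelopes, defined
by $F_0:=\bar F$ and, for $r>0$,
\[
F_r(y):=\sup_{B(y,r)}\bar F,\qquad F_{-r}(y):=\inf_{B(y,r)}\bar F .
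\]
For $r\in\R$, and with $\sup\emptyset:=0$, let
\[
q_r(x):=\int\min\{V(x)F_r(y),F_r(y-x)\}\,dy,\qquad
\Psi_r(T):=\sup\Big\{\frac1{V(x)}:q_r(x)\le\frac1T\Big\}.
\]
In the picture of the introduction, $\Psi_r(T)$ is the largest mass of a well that
can hold the process during a time $T$. The local part of the risk will be
\[
\psi_T:=\frac{(\log T)^{d-1}}{T}+T^{-2s/D}.
\]
In case {\bf A5}(a) its second term is at most $1/T$. Finally, let $K$ be a
bounded function supported in $B(0,1)$ with $\int K=1$. We write
$K_h:=h^{-d}K(\cdot/h)$ and
\[
\hat\mu_T:=\frac1T\int_0^TK_h(x_0-X_t)\,dt,\qquad h:=T^{-1/D}.
\]

\begin{theorem}\label{upper}
Suppose that {\bf A2}--{\bf A5} hold and that $V(x)\to\infty$ as $|x|\to\infty$.
For every $M$ there exist $r,C>0$ such that, for all $T\ge2$,
\[
\sup_{b\in\Sigma_{V,M}}\E_b|\hat\mu_T-\mu_b(x_0)|^2
\le C\Big(\psi_T+\sup_{1\le t\le T}\frac tT\,\Psi_{-r}(t)\Big).
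\]
\end{theorem}

In case {\bf A5}(a) the estimator depends on none of $a,F,V,M,\beta,\cL$. The main
result of the paper is the corresponding lower bound.

\begin{theorem}\label{lower}
Suppose that {\bf A2}--{\bf A5} hold. There exist $r,c,C,M_0,T_0>0$ such that, for
all $M\ge M_0$ and $T\ge T_0$,
\[
\cR^{(2)}_T\ge c\big(\psi_T+\Psi_r(CT)\big).
\]
\end{theorem}

The choice $V\equiv1$ settles the order of the minimax risk considered in
\cite{AN}.

\begin{corollary}\label{cor1}
Under {\bf A2}, {\bf A3} and {\bf A5}, there exists $c>0$ such that, for all $T>0$,
\[
\inf_{\tilde\mu_T}\sup_{b\in\Sigma(\beta,\cL)}\E_b|\tilde\mu_T-\mu_b(x_0)|^2\ge c.
\]
\end{corollary}

We do not claim that the two theorems match for every $F$ and $V$. When the
envelopes of $\bar F$ are comparable, they do identify the moment conditions under
which the rates of \cite{AG1,AN} are minimax.

\begin{corollary}\label{cor2}
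Suppose that {\bf A2}--{\bf A4} and {\bf A5}{\rm(a)} hold, that $V(x)\to\infty$ as
$|x|\to\infty$, that $F_1\le C\bar F$, and that $M\ge M_0$. Then
$\cR_T^{(2)}\asymp(\log T)^{d-1}/T$ for large $T$ if and only if
\[
\inf_{x\in\R^d}V(x)\,q_0(x)\,\log^{d-1}\Big(e+\frac1{q_0(x)}\Big)>0 .
\]
\end{corollary}

They also give the exact rate for tempered stable jumps, for the double
exponential jumps of Kou's model, and for the centred Gaussian jumps of Merton's
model.

\begin{theorem}\label{explicit}
Suppose that {\bf A2} and {\bf A5} hold, and let $V(x)=e^{\kappa|x|}$ with
$\kappa>0$. If $M$ is large enough, the following orders hold for large $T$ and
are attained by $\hat\mu_T$.
\begin{enumerate}
\item[\rm(i)] Let $F(z)\asymp|z|^{-p}e^{-\lambda|z|}$ for $|z|\ge1$, where $p\ge0$
and $\kappa<\lambda$. With $T_*:=T(\log T)^{\frac{d-1}2-p}$,
\[
\cR_T^{(2)}\asymp\psi_T+T_*^{-\frac{2\kappa}{\lambda-\kappa}},\qquad
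\cR_T^{(1)}\asymp\psi_T^{1/2}+T_*^{-\frac{2\kappa}{\lambda+\kappa}}.
\]
\item[\rm(ii)] Let $d=1$ and $F(\pm z)\asymp e^{-\lambda_\pm z}$ for $z\ge1$. Let
$\lambda_1\le\lambda_2$ be the numbers $\lambda_\pm$ in increasing order, and let
$\kappa<\lambda_1$. Then
\[
\cR_T^{(2)}\asymp\psi_T+T^{-\frac{\kappa(\lambda_1+\lambda_2)}{\lambda_1(\lambda_2-\kappa)}}.
\]
\item[\rm(iii)] Let $F(z)\asymp e^{-|z|^2/(2\sigma^2)}$ for $|z|\ge1$. Then
$\cR_T^{(2)}\asymp\exp(-\kappa\sigma\sqrt{8\log T})$.
\end{enumerate}
\end{theorem}

The term $\Psi_r$ in the quadratic risk comes from the rare paths that start in a
distant well. The bound on $\cR^{(1)}_T$ in (i) is of a different kind: its proof
shows that an error of the stated size has probability bounded away from zero. So
the threshold $\kappa=\lambda/3$ is also visible on typical paths.

\section{Preliminary results}\label{S3}

For $f\in C_b^2$, the generator of \eqref{model} is
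\begin{gather*}
\cA_bf=\tfrac12\operatorname{tr}(aa^T\nabla^2f)+\langle b,\nabla f\rangle+Jf,\\
Jf(y):=\int\big(f(y+z)-f(y)-\langle z,\nabla f(y)\rangle\big)F(z)\,dz .
\end{gather*}
By {\bf A2} and {\bf A3}, $F(z)\le C\bar F(z)\le Ce^{-\lambda|z|}$ for $|z|\ge1$.
In particular $\int|z|^2F<\infty$ and $\|Jf\|_\infty\le C\|\nabla^2f\|_\infty$.

The first two lemmas serve the upper bound. In them, $b\in\Sigma(\beta,\cL)$, the
letter $\mu$ denotes both $\mu_b$ and the measure $\mu_b(x)dx$, and $\|\cdot\|$ is
the norm of $L^2(\mu)$. We set
\[
\cE(f):=\frac12\int|a^T\nabla f|^2d\mu
+\frac12\iint(f(y)-f(x))^2F(y-x)\,dy\,\mu(dx),
\]
and $\cE_T(f):=\cE(f)+\|f\|^2/T$. These forms depend on the drift only through
$\mu$. The next lemma is a standard resolvent estimate, whose proof we include.

\begin{lemma}\label{variance}
Let $g$ be bounded and measurable. If $(\int gf\,d\mu)^2\le H\cE_T(f)$ for all
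$f\in C_b^2$, then $\E_b\big(\frac1T\int_0^Tg(X_t)dt\big)^2\le11H/T$.
\end{lemma}

\begin{proof}
Replacing $g$ by $g'$ increases $\sqrt H$ by at most $\sqrt T\|g-g'\|$. By density
in $L^2(\mu)$ we may therefore assume that $g$ is Lipschitz.

The equation $f/T-\cA_bf=g$ then has a solution in the H\"older space
$C^{5/2}(\R^d)$. Indeed, $\frac1T-\frac12\operatorname{tr}(aa^T\nabla^2)$ is an
isomorphism from $C^{5/2}$ onto $C^{1/2}$, by Schauder theory \cite{Kr}. Splitting
$J$ into small and large jumps and interpolating, we get for every $\varepsilon>0$
\[
\|\langle b,\nabla f\rangle+Jf\|_{C^{1/2}}
\le\varepsilon\|f\|_{C^{5/2}}+C_{\varepsilon,b}\|f\|_\infty .
\]
It\^o's formula gives $\|f\|_\infty\le T\|f/T-\cA_bf\|_\infty$. Both bounds remain
true with $(\theta b,\theta F)$ in place of $(b,F)$, $\theta\in[0,1]$, so the
method of continuity applies.

By stationarity $\int\cA_b(f^2)d\mu=0$, that is, $-\int f\cA_bf\,d\mu=\cE(f)$.
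Hence $\cE_T(f)=\int gf\,d\mu$, and the hypothesis yields $\cE_T(f)\le H$. By
It\^o's formula,
\[
\int_0^Tg(X_t)dt=\frac1T\int_0^Tf(X_t)dt+f(X_0)-f(X_T)+\mathcal M_T,
\]
where $\mathcal M$ is a martingale with $\E_b\mathcal M_T^2=2T\cE(f)$. The $L^2$
norm of the right side is at most
$3\|f\|+(2T\cE(f))^{1/2}\le(11\,T\cE_T(f))^{1/2}$.
\end{proof}

\begin{lemma}\label{poincare}
Suppose that $\mu(B(0,r))\ge\frac12$. For $f\in C^2_b$, let $\bar f$ be $f$ minus
its $\mu$-average over $B(0,r)$. Then $\|\bar f\|^2\le6\|f\|^2$,
\begin{equation}\label{P1}
\int\bar f(y)^2F_{-r}(y)\,dy\le4\cE(f),
\end{equation}
and, for every measurable $W\ge0$,
\begin{equation}\label{P2}
\int\bar f(x)^2\Big(\int\min\{W(x)F_{-r}(y),F(y-x)\}dy\Big)\mu(dx)
\le\Big(4+8\int W d\mu\Big)\cE(f).
\end{equation}
\end{lemma}

\begin{proof}
The average is at most $\sqrt2\|f\|$ in absolute value, which gives the first
claim. By Jensen's inequality,
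$\bar f(y)^2\le2\int_{B(0,r)}(f(y)-f(x))^2\mu(dx)$. Since $F_{-r}(y)\le F(y-x)$ for
$x\in B(0,r)\setminus\{y\}$, we obtain \eqref{P1}. Finally,
\[
\bar f(x)^2\min\{W(x)F_{-r}(y),F(y-x)\}
\le2(f(y)-f(x))^2F(y-x)+2W(x)\bar f(y)^2F_{-r}(y).
\]
We integrate with respect to $dy\,\mu(dx)$ and use \eqref{P1}.
\end{proof}

We turn to the tools for the lower bound. Fix $\eta\in(\kappa,\lambda)$ and let
$e_\eta(y):=\exp(-\eta\sqrt{1+|y|^2})$. We call a positive function $\nu$
\emph{admissible} if $\nu=g+\varepsilon e_\eta$, where $\varepsilon>0$ and $g$ is a
smooth function which is $O(e^{-\lambda|y|})$ together with each of its
derivatives. We introduce the linear operator
\begin{equation}\label{flux}
\begin{split}
j[\nu](y)&:=\frac12aa^T\nabla\nu(y)
+\int\!\!\int_0^1(1-t)\,z\,\langle z,\nabla\nu(y-tz)\rangle\,dt\,F(z)\,dz\\
&=:\int\Lambda(dw)\,\nabla\nu(y-w).
\end{split}
\end{equation}
The measure $\Lambda$ takes its values in the positive semidefinite matrices. It
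has the atom $\frac12aa^T$ at the origin, and
$\int e^{\eta'|w|}|\Lambda|(dw)<\infty$ for all $\eta'<\lambda$.

\begin{lemma}\label{drift}
{\rm(i)} If $\nu$ is admissible, then $b:=j[\nu]/\nu$ satisfies {\bf A1} and has
the invariant density $\nu/\int\nu$.

{\rm(ii)} If $g\in C_c^\infty$ and $y\notin\operatorname{supp}g$, then
\[
j[g](y)=-\int g(y-w)\frac{w}{|w|}\Gamma(w)\,dw,\qquad
\Gamma(w):=|w|\int_1^\infty t^{d-1}F(tw)\,dt>0 .
\]
Moreover, $\Gamma(w)\le C\bar F(w)$ for $|w|\ge1$, and
$\Gamma(w)\le C|w|^{1-d-\alpha}$ for all $w\neq0$.
\end{lemma}

\begin{proof}
(i) In this part the constants depend on $\nu$. We have $\nu\asymp e_\eta$, and the
derivatives of $\nu$ are $O(e_\eta)$. Since
$e_\eta(y-w)\le e^{\eta|w|}e_\eta(y)$, the field $j[\nu]$ and its derivatives are
$O(e_\eta)$ too. Thus $b$ is bounded and Lipschitz. Taking
$\eta'\in(\eta,\lambda)$, we see in the same way that $j[g]=o(e_\eta)$ at infinity.
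Let $\theta=y/|y|$. As $|y|\to\infty$, dominated convergence gives
\[
\langle\theta,b(y)\rangle
=-\eta\int e^{\eta\langle\theta,w\rangle}\langle\theta,\Lambda(dw)\theta\rangle+o(1)
\le-\frac\eta2|a^T\theta|^2+o(1),
\]
which completes the verification of {\bf A1}.

For $f\in C_c^\infty$, Taylor's formula reads
$Jf(y)=\int\!\int_0^1(1-t)\langle z,\nabla^2f(y+tz)z\rangle dt\,F(z)dz$. An
integration by parts then gives
$\int\nu\,\cA_bf=\int\langle b\nu-j[\nu],\nabla f\rangle=0$. The operator $\cA_b$
maps the dense subalgebra $C_c^\infty$ of $C_0$ into $C_0$ and satisfies the
positive maximum principle. Under these conditions, Echeverr\'ia's theorem
\cite[Theorem 4.9.17]{EK} provides a stationary solution of the martingale problem
with marginal density $\nu/\int\nu$. By \cite{Ku}, it is a weak solution of
\eqref{model}.

(ii) We have
$\int_0^1(1-t)\langle z,\nabla g(y-tz)\rangle dt=g(y)-\int_0^1g(y-tz)dt$. The
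formula follows from the substitutions $w=tz$ and then $t\mapsto1/t$. The two
bounds follow from {\bf A3} and {\bf A2}, respectively.
\end{proof}

The last lemma is a localised version of the method of two hypotheses
\cite[Chapter 2]{Ts}. It compares the drifts only on a region that the reference
process is unlikely to leave.

\begin{lemma}\label{two}
Let $\nu$ be admissible, with $Z:=\int\nu\ge1$ and $b:=j[\nu]/\nu$. Let
$g_0,g_1\in C_c^\infty$ be non-negative, and set
\[
\nu_i:=\nu+g_i,\quad Z_i:=\int\nu_i,\quad b_i:=\frac{j[\nu_i]}{\nu_i},\quad
\Delta:=\Big|\frac{\nu_1(x_0)}{Z_1}-\frac{\nu_0(x_0)}{Z_0}\Big| .
\]
For $u\in C_b^2$ with $0\le u\le1$, let
\[
I_1:=\int(u+|\cA_bu|)\,\nu,\qquad
I_2:=\sum_{i=0}^1\int_{\{u<1\}}\frac{|j[g_i]-g_ib|^2}{\nu}.
\]
There is $c_0>0$, depending only on $a$, such that if $T\ge1$ and
$I_1+I_2\le c_0/T$, then every estimator satisfies
\[
\max_{i=0,1}\P_{b_i}\Big(|\tilde\mu_T-\mu_{b_i}(x_0)|\ge\frac\Delta2\Big)
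\ge\frac{Z}{4\max(Z_0,Z_1)} .
\]
\end{lemma}

\begin{proof}
Let $\Omega_0$ be the event that $u(X_t)\le\frac12$ for all $t\le T$. Dynkin's
formula, applied up to the first time at which $u(X_t)>\frac12$, and stationarity
give
\[
\tfrac12\P_b(\Omega_0^c)\le\E_bu(X_0)+T\,\E_b|\cA_bu(X_0)|\le TI_1\le c_0 .
\]
The drift $\tilde b_i:=b+\min(1,2-2u)(b_i-b)$ is bounded and Lipschitz. It equals
$b_i$ on $\{u\le\frac12\}$ and $b$ on $\{u=1\}$. Let $Q_i$ and $\tilde Q_i$ be the
laws of the solutions with initial density $\nu/Z$ and drifts $b_i$ and
$\tilde b_i$. By pathwise uniqueness, they agree on subsets of $\Omega_0$. As
$b_i-b=(j[g_i]-g_ib)/\nu_i$ and $\nu_i\ge\nu$, Girsanov's theorem gives
\[
KL(\P_b,\tilde Q_i)\le\frac T{2Z}\int|a^{-1}(\tilde b_i-b)|^2\nu
\le\frac12|a^{-1}|^2c_0 .
\]
For $c_0$ small, Pinsker's inequality now shows that $Q_i(E)\ge\P_b(E)-\frac14$ for
every event $E$. The two events
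$E_i:=\{|\tilde\mu_T-\mu_{b_i}(x_0)|\ge\Delta/2\}$ cover the sample space, so
$Q_i(E_i)\ge\frac14$ for some $i$. Finally $\mu_{b_i}\ge\nu/Z_i$, whence
$\P_{b_i}\ge(Z/Z_i)Q_i$.
\end{proof}

We will estimate $I_1$ through the inequality
\begin{equation}\label{I1}
I_1\le\int|j[\nu]|\,|\nabla u|+\int\nu\,\big(u+C|\nabla^2u|+|Ju|\big),
\end{equation}
whose right side is subadditive in $\nu$.

\section{Proof of the main results}\label{S4}

\subsection{Proof of Theorem \ref{upper}}

Choose $r$ such that $V\ge2M$ outside $B(0,r)$. Let $b\in\Sigma_{V,M}$ and
$\mu=\mu_b$. Then $\mu(B(0,r))\ge\frac12$, so Lemma \ref{poincare} applies. There
is also a constant $L=L(\beta,\cL)$ such that $\mu\le L$ and
$|\mu(x)-\mu(y)|\le L|x-y|^s$. Fix $f\in C_b^2$ and write $U_t:=B(x_0,t)$.

\medskip
{\it Step 1.} We claim that if $0<t\le1$ and $\mu\le3Lt^s$ on $U_t$, then
\begin{equation}\label{small}
\Big(t^{-d}\int_{U_t}|\bar f|\,d\mu\Big)^2\le Ct^{2s-D}\cE(f).
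\end{equation}
By {\bf A2}, $F_{-r}\ge c$ on $U_2$. If $D=d$, the claim follows from the
Cauchy--Schwarz inequality and \eqref{P1}.

If $D<d$, we are in case {\bf A5}(b) with $\alpha>s$. Put $m:=t^{d+s}$, so that
$\mu(U_t)\le Cm$, and apply \eqref{P2} with $W=m^{-1}{\bf 1}_{U_t}$. When
$x\in U_t$ and $|y-x|<m^{1/(d+\alpha)}$, both terms of the minimum are at least
$c/m$. The inner integral in \eqref{P2} is thus at least
$cm^{d/(d+\alpha)}/m=ct^D/m$. Hence
$\int_{U_t}\bar f^2d\mu\le Cmt^{-D}\cE(f)$, and \eqref{small} follows again from
the Cauchy--Schwarz inequality.

\medskip
{\it Step 2.} We show that
\begin{equation}\label{local}
\Big(h^{-d}\int_{U_h}|\bar f|\,d\mu\Big)^2
\le C\big((\log T)^{d-1}+h^{2s-D}\big)\cE(f)=CT\psi_T\,\cE(f).
\end{equation}
Let $t:=\max\{h,(\mu(x_0)/2L)^{1/s}\}\le1$. Then $\mu\le3Lt^s$ on $U_t$. If $t=h$,
we conclude by Step 1. Otherwise
$\frac12\mu(x_0)\le\mu\le\frac32\mu(x_0)$ on $U_t$. Let $A(\varrho)$ be the
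Lebesgue average of $|\bar f|$ over $U_\varrho$. By scaling,
\[
|A'(\varrho)|\le C\varrho^{-d-1}\int_{U_\varrho}|y-x_0|\,|\nabla f(y)|\,dy
\]
for almost every $\varrho$. Integrating from $h$ to $t$, we get
\[
|A(h)-A(t)|\le C\int_{U_t}\frac{|\nabla f(y)|\,dy}{\max(h,|y-x_0|)^{d-1}}
\le C\Big((\log T)^{d-1}\int_{U_t}|\nabla f|^2dy\Big)^{1/2}.
\]
We multiply by $\mu(x_0)$ and use the two-sided bound on $\mu$. This gives
\[
h^{-d}\int_{U_h}|\bar f|\,d\mu\le Ct^{-d}\int_{U_t}|\bar f|\,d\mu
+C\big((\log T)^{d-1}\cE(f)\big)^{1/2}.
\]
Since $t^{2s-D}\le1+h^{2s-D}$, Step 1 yields \eqref{local}.

\medskip
{\it Step 3.} For a Borel set $S\supset B(0,r)$, let
\[
\rho_T(S):=\sup_{x\in S}\frac1{V(x)(1+Tq_{-r}(x))}.
\]
By Lemma \ref{poincare} with $W=V$, and since $\int Vd\mu\le M$,
\begin{equation}\label{global}
\Big(\int_S|\bar f|\,d\mu\Big)^2
\le\int_S\frac{d\mu}{q_{-r}+1/T}\int\bar f^2\Big(q_{-r}+\frac1T\Big)d\mu
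\le CT\rho_T(S)\,\cE_T(f).
\end{equation}
Let $m_h:=\E_b\hat\mu_T$. Then $|m_h|\le C$ and
$|m_h-\mu(x_0)|^2\le Ch^{2s}\le C\psi_T$. The function
$g:=K_h(x_0-\cdot)-m_h{\bf 1}_S/\mu(S)$ is centred under $\mu$, so
$\int gf\,d\mu=\int g\bar f\,d\mu$. By \eqref{local}, \eqref{global} and Lemma
\ref{variance},
\[
\E_b\Big(\frac1T\int_0^Tg(X_t)\,dt\Big)^2\le C\big(\psi_T+\rho_T(S)\big).
\]
For $S=\R^d$ the left side is the variance of $\hat\mu_T$. We distinguish the cases
$q_{-r}(x)>1$, $q_{-r}(x)=1/t$ with $t\in[1,T]$, and $q_{-r}(x)<1/T$, and find
\[
\rho_T(\R^d)\le\frac1T+\sup_{1\le t\le T}\frac tT\Psi_{-r}(t).
\]
This proves the theorem. \qed

\medskip
For a general $S$ we have $\int|{\bf 1}_S/\mu(S)-1|\,d\mu=2\mu(S^c)$. The same
argument therefore gives a bound that will be used for the absolute risk:
\begin{equation}\label{L1}
\E_b|\hat\mu_T-\mu(x_0)|\le C\big(\psi_T^{1/2}+\rho_T(S)^{1/2}+\mu(S^c)\big).
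\end{equation}

\subsection{Proof of Theorem \ref{lower}}\label{Slower}

By dilating a bump function, we fix a probability density $\phi\in C_c^\infty$ with
$\nH\phi\le\frac14$ which is bounded away from zero on $B(0,1+|x_0|)$. Let
$\operatorname{supp}\phi\subset B(0,r_0)$, and put
\[
\phi':=\phi(\cdot-2r_0e_1),\qquad r_1:=3r_0+1,\qquad r:=r_1+3 .
\]
Thus $\phi(x_0)>0=\phi'(x_0)$. We also fix $\chi\in C_c^\infty(B(0,2))$ with
$0\le\chi\le1$ and $\chi=1$ on $B(0,1)$.

We apply Lemma \ref{two} three times, once for each term of the bound. Each time we
will have $\nH{\nu_i}\le Z_i$ and $\int V\nu_i\le CZ_i$, with $C$ independent of
$M$. By Lemma \ref{drift}, the drifts $b_0,b_1$ then belong to $\Sigma_{V,M}$ for
$M\ge M_0$, where $M_0$ is the largest of these constants. Note that
$\int Ve_\eta<\infty$ by {\bf A4}.

\medskip
{\it Step 1. A distant well.} The following construction is proved in Section
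\ref{Sprop}.

\begin{proposition}\label{wells}
There are $c_1,C>0$ with the following property. Let $x,x'\in\R^d$ and $v>0$
satisfy
\[
q:=\int\min\{vF_r(y-x'),F_r(y-x)\}\,dy\le c_1\min(1,v),
\]
and let $g_0,g_1\in\{0,\,v\phi(\cdot-x'),\,v\phi'(\cdot-x')\}$. Then there are an
admissible function $\nu=\phi(\cdot-x)+\omega+qe_\eta$, with
$0\le\omega(y)\le Ce^{-\lambda|y-x|}$, and a function $u$ such that, in the
notation of Lemma \ref{two},
\[
1\le Z\le2,\qquad\nH{\nu_i}\le Z_i,\qquad I_1+I_2\le Cq .
\]
\end{proposition}

Let $x$ satisfy $q_r(x)\le1/(C_1T)$, where $C_1$ is a large constant. We take
$x'=0$, $v=V(x)$, $g_0=v\phi'$ and $g_1=v\phi$. Then $q=q_r(x)$, so
$I_1+I_2\le c_0/T$. Moreover $V(x)\le Z_0=Z_1\le3V(x)$, and {\bf A4} gives
$\int V\nu_i\le CV(x)\le CZ_i$. Finally
$\Delta=V(x)\phi(x_0)/Z_1\ge\phi(x_0)/3$. By Lemma \ref{two},
$\cR^{(2)}_T\ge c/V(x)$. Taking the supremum over $x$, we obtain
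$\cR^{(2)}_T\ge c\Psi_r(C_1T)$.

\medskip
{\it Step 2. A regular perturbation.} For $d=2$ we use a bump with a logarithmic
profile, an idea applied to continuous diffusions in \cite{AG2}. Fix
$\varepsilon>0$ such that $\nu:=\phi+\varepsilon e_\eta$ satisfies
$\nH\nu\le\frac12$, and fix $\varrho>0$ such that
$\nu(x_0)|B(0,\varrho)|\le\frac12$. We take $u=0$, $g_0=0$ and
\[
g_1(y):=\frac{\delta}{\sqrt{nT}}\sum_{k=1}^n\chi\Big(\frac{2^k(y-x_0)}{\varrho}\Big),
\]
where $\delta\in(0,1)$, $n=1$ if $d=1$, and $n=\lfloor(\log_2T)/(4k_0)\rfloor$ if
$d=2$. Then $\|g_1\|_{C^{k_0}}\le CT^{-1/4}$, so the conditions on $\nu_i$ hold for
large $T$.

The gradients of the summands live on disjoint annuli, and for $d=2$ they all have
the same $L^2$ norm. As $g_1$ is supported in $B(x_0,\varrho)$, it follows that
$\int(g_1^2+|\nabla g_1|^2)\le C\delta^2/T$. By \eqref{flux} and Minkowski's
inequality,
\[
\Big(\int\frac{|j[g_1]|^2}{e_\eta}\Big)^{1/2}
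\le\int e^{\eta|w|/2}|\Lambda|(dw)\,\Big(\int\frac{|\nabla g_1|^2}{e_\eta}\Big)^{1/2}.
\]
Here $b=j[\nu]/\nu$ is a fixed bounded function. Hence $I_1=0$ and
$I_2\le C\delta^2/T\le c_0/T$ for a small fixed $\delta$. Since $g_1\le g_1(x_0)$,
the choice of $\varrho$ gives
\begin{equation}\label{sep}
\Delta=\frac{Zg_1(x_0)-\nu(x_0)\int g_1}{ZZ_1}\ge\frac{g_1(x_0)}{2Z_1}.
\end{equation}
Thus $\Delta\ge c\sqrt{n/T}$, and Lemma \ref{two} yields
$\cR_T^{(k)}\ge c((\log T)^{d-1}/T)^{k/2}$ for $k=1,2$. In case {\bf A5}(a) the
proof is complete.

\medskip
{\it Step 3. A narrow well at $x_0$.} Suppose that {\bf A5}(b) holds, and let
$\alpha':=\max(\alpha,s)$, so that $D=d(d+s)/(d+\alpha')$. We first build a
function $\nu^\circ$ such that both $\nu^\circ$ and $j[\nu^\circ]$ vanish at $x_0$.

Let $v_1,\dots,v_{2d}$ be the vectors $\pm e_i$, and let
$\phi_k:=\phi(\cdot-x_0-4r_0v_k)$. By Lemma \ref{drift}(ii), the vector
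$p_k:=j[\phi_k](x_0)$ is non-zero and makes an angle at most
$\arcsin\frac14<\frac\pi4$ with $v_k$. Every non-zero vector has therefore a
positive scalar product with some $p_k$. Hence the origin is interior to the convex
hull of the $p_k$. Let
\[
\zeta(y):=|y-x_0|^2\chi(y-x_0)+1-\chi(y-x_0).
\]
For a small fixed $\varepsilon>0$ we can thus choose convex weights $\theta_k$ such
that $\nu^\circ:=\sum_k\theta_k\phi_k+\varepsilon\zeta e_\eta$ satisfies
$j[\nu^\circ](x_0)=0$ and $\nH{\nu^\circ}\le\frac12$.

Now let $\varrho:=(\delta/T)^{1/d}$ with $\delta\in(0,1)$, and
$H:=\varrho^{d/D}\le\varrho$. We take $g_0=0$ and
\[
\nu:=\nu^\circ+\varrho^2e_\eta,\qquad u(y):=\chi\Big(\frac{y-x_0}\varrho\Big),\qquad
g_1(y):=\varepsilon'H^s\chi\Big(\frac{4(y-x_0)}H\Big).
\]
The constant $\varepsilon'>0$ is chosen so that $\nH{g_1}\le\frac14$ for all
$H\le1$. The function $\nu$ is admissible, and the conditions on $\nu_i$ hold for
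large $T$. Writing $w=y-x_0$, we have
\begin{equation}\label{quad}
c\min(1,|w|^2)e^{-\eta|w|}\le\nu(y)\le C(|w|^2+\varrho^2),\qquad
|j[\nu](y)|\le C(|w|+\varrho^2).
\end{equation}

We bound $I_1$ by \eqref{I1}. We have $|\nabla u|\le C/\varrho$ and
$u+|\nabla^2u|+|Ju|\le C/\varrho^2$, so the ball $\{|w|\le4\varrho\}$ contributes at
most $C\varrho^d$. Outside this ball, only $Ju(y)=\int u(y+z)F(z)dz$ remains, and
$u(y+z)\ne0$ forces $|z|\ge|w|/2$, hence $\nu(y)\le C|z|^2$. The contribution is at
most $C\int u\int|z|^2F\le C\varrho^d$.

On $\{u<1\}$ we have $|w|\ge\varrho$, while $g_1$ is supported in
$B(x_0,\varrho/2)$ and $\int g_1\le CH^{d+s}=C\varrho^{d+\alpha'}$. Lemma
\ref{drift}(ii) shows that $\Gamma(z)\le C|z|^{1-d-\alpha'}e^{-\eta|z|}$, and then
that on this set
\[
|j[g_1](y)|\le C\varrho^{d+\alpha'}|w|^{1-d-\alpha'}e^{-\eta|w|}.
\]
Together with \eqref{quad}, this gives
\[
I_2\le C\varrho^{2d+2\alpha'}\int_{|w|\ge\varrho}|w|^{-2d-2\alpha'}dw\le C\varrho^d .
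\]
Thus $I_1+I_2\le C\delta/T\le c_0/T$ for a small fixed $\delta$. Inequality
\eqref{sep} holds for large $T$, so $\Delta\ge cH^s\ge cT^{-s/D}$. By Lemma
\ref{two}, $\cR_T^{(k)}\ge cT^{-ks/D}$ for $k=1,2$. \qed

\begin{remark}\label{nojumps}
Lemmas \ref{drift}{\rm(i)} and \ref{two} remain valid when $F=0$. In that case take
$\nu=\phi(\cdot-5r_0e_1)+\varepsilon e_\eta$, $g_0=\phi'$, $g_1=\phi$, and a fixed
cut-off $u$ equal to $1$ on $B(0,3r_0)$ and supported in $B(0,4r_0)$. Then $I_2=0$
and $I_1\le C\varepsilon$. As $\varepsilon$ is arbitrary, $\cR^{(2)}_T\ge c$ for all
$T$, whenever $V$ grows at most exponentially and $M$ is large. The uniform
convergence in Theorem \ref{explicit} is therefore due to the jumps.
\end{remark}

\subsection{Proof of Corollaries \ref{cor1} and \ref{cor2}}

If $V\equiv1$ and $M\ge1$, then $\Sigma_{V,M}=\Sigma(\beta,\cL)$. By dominated
convergence $q_r(x)\to0$ as $|x|\to\infty$, so $\Psi_r\equiv1$. Corollary
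\ref{cor1} follows from Theorem \ref{lower}, since the minimax risk is
non-increasing in $T$.

If $F_1\le C\bar F$, then $F_r\asymp\bar F$ and $q_r\asymp q_0$ for each $r\in\R$.
Suppose that the infimum in Corollary \ref{cor2} is positive. The function
$q\mapsto q\log^{d-1}(e+1/q)$ is increasing, so
$\Psi_{-r}(t)\le C\log^{d-1}(e+t)/t$ for $t\ge1$. Theorems \ref{upper} and
\ref{lower} then give the stated order. Conversely, if this order holds, Theorem
\ref{lower} gives $\Psi_r(t)\le C(\log t)^{d-1}/t$ for all $t$ larger than some
$t_0$. For the points with $q_r(x)<1/t_0$, we take $t=1/q_r(x)$ and use
$1/V(x)\le\Psi_r(t)$. For the other points we use $V\ge1$. \qed

\subsection{Proof of Theorem \ref{explicit}}

Assumptions {\bf A3} and {\bf A4} hold with the given $\lambda$ in (i), with
$\lambda=\lambda_1$ in (ii), and with any $\lambda>\kappa$ in (iii).

\medskip
{\it Step 1. The overlap.} Fix $r\in\R$ and write $R=|x|$. In case (i),
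$F_r(y)\asymp(1+|y|)^{-p}e^{-\lambda|y|}$, and we claim that
\begin{equation}\label{Q}
q_r(x)\asymp Q(R):=(1+R)^{\frac{d-1}2-p}e^{-(\lambda-\kappa)R/2}.
\end{equation}
This is clear for bounded $R$. For large $R$, put $\xi:=|y|+|y-x|-R\ge0$ and
$\tau:=|y|-|y-x|-\kappa R/\lambda$. Then
\[
\min\{e^{\kappa R-\lambda|y|},e^{-\lambda|y-x|}\}
=e^{-(\lambda-\kappa)R/2}\,e^{-\lambda(\xi+|\tau|)/2}.
\]
Let $\varepsilon:=(1-\kappa/\lambda)/2$. The integral of the last factor over
$\{\xi+|\tau|>\varepsilon R\}$ is at most $CR^de^{-\lambda\varepsilon R/4}$, which is
negligible. On the remaining set $|y|\asymp|y-x|\asymp R$, so both polynomial
factors are of order $R^{-p}$. If $d=1$, then $\xi=0$ and $dy=d\tau/2$ on this set.
If $d=2$, elliptic coordinates give $dy\asymp(R/\xi)^{1/2}d\xi\,d\tau$ on each side
of the line through $0$ and $x$. This proves \eqref{Q}. For large $T$ we deduce that
$\Psi_r(T)\asymp T_*^{-2\kappa/(\lambda-\kappa)}$.

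In case (ii), let $x>0$. The functions $e^{\kappa x-\lambda_+y}$ and
$e^{-\lambda_-(x-y)}$ cross at $y=\frac{\kappa+\lambda_-}{\lambda_++\lambda_-}x$,
which lies in $(0,x)$. The integrand of $q_r(x)$ decays exponentially on both sides
of this point, so
\[
q_r(x)\asymp\exp\Big(-\frac{\lambda_-(\lambda_+-\kappa)}{\lambda_++\lambda_-}R\Big).
\]
For $x<0$ the roles of $\lambda_\pm$ are exchanged. The faster of the two decays
determines $\Psi_r$, and $\Psi_r(T)$ is of the order of the power of $T$ stated in
(ii).

In case (iii), $\log F_r(y)=-|y|^2/(2\sigma^2)+O(1+|y|)$. We bound $q_r(x)$ from
below by the integral over $B(x/2,1)$, and from above by
$2V(x)\int_{|y|\ge R/2}F_r$. This gives $\log q_r(x)=-R^2/(8\sigma^2)+O(1+R)$, and
so $\Psi_r(T)\asymp\exp(-\kappa\sigma\sqrt{8\log T})$, which dominates $\psi_T$.

\medskip
{\it Step 2. The quadratic risk.} In each case the order of $\Psi_r(CT)$ depends
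neither on $r$ nor on $C$. Moreover $\Psi_{-r}\le1$, and for large $t$ the function
$t\Psi_{-r}(t)$ is comparable to a monotone function. Hence
$\sup_{1\le t\le T}t\Psi_{-r}(t)\le C(1+T\Psi_{-r}(T))$, and the bounds of Theorems
\ref{upper} and \ref{lower} have the same order.

\medskip
{\it Step 3. The absolute risk in case {\rm(i)}.} Let
$R_T:=\frac2{\lambda+\kappa}\log T_*$ and $m_T:=e^{-\kappa R_T}$. Then
$m_TQ(R_T)\asymp1/T$, and we must show that
$\cR^{(1)}_T\asymp\psi_T^{1/2}+m_T$.

For the upper bound we use \eqref{L1} with $S=B(0,R_T)$. We have
$\mu(S^c)\le Mm_T$. Since $e^{-\kappa R}/Q(R)$ is monotone for large $R$,
\[
\rho_T(S)\le\frac CT\sup_{R\le R_T}\frac{e^{-\kappa R}}{Q(R)}
\le C\Big(\frac1T+m_T^2\Big).
\]

The lower bound $c\psi_T^{1/2}$ was obtained in Steps 2 and 3 of Section
\ref{Slower}. For the other term we apply Proposition \ref{wells} with
\[
x=0,\qquad|x'|=R_T+C_2,\qquad v=1/V(x'),\qquad g_0=0,\qquad g_1=v\phi(\cdot-x').
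\]
Then $q=vq_r(x')$. By \eqref{Q}, $q/v\to0$ and
$q\le Ce^{-(\lambda+\kappa)C_2/2}/T$ for large $T$. Thus Lemma \ref{two} applies if
the constant $C_2$ is large. We have $\int V\nu_i\le C$, so both drifts belong to
$\Sigma_{V,M}$ for large $M$. Since $g_1(x_0)=0$,
\[
\Delta=\frac{\nu(x_0)\,v}{Z(Z+v)}\ge cm_T .
\]
Under one of the two drifts, the error is at least $\Delta/2$ with probability at
least $\frac18$. \qed

\subsection{Proof of Proposition \ref{wells}}\label{Sprop}

Let $G:=F_{r_1}$, which equals $1$ on $B(0,r_1)$. The functions $\phi$ and $\phi'$
are supported in $B(0,r_1-1)$. Using Lemma \ref{drift}(ii) for $|y|\ge r_1$, and
boundedness for $|y|<r_1$, we get
\begin{equation}\label{jG}
|j[\phi]|+|j[\phi']|\le CG\qquad\text{on }\R^d .
\end{equation}

\medskip
{\it Step 1. The background density.} We define $\omega:=\phi*\omega_0$, where
\begin{align*}
\omega_0(y)&:=\min\{vF_r(y-x'),F_r(y-x)\},\\
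m(y)&:=\min\{vF_{r-1}(y-x'),F_{r-1}(y-x)\}.
\end{align*}
Then $\int\omega=q$, $\nH\omega\le q/4$ and $\int|\nabla\omega|\le Cq$. Since
$\omega_0(y)\le Ce^{-\lambda|y-x|}$, a bound of the same form holds for $\omega$ and
for each of its derivatives. Thus $\nu$ is admissible. For small $c_1$ we have
$1\le Z\le2$ and $\nH{\nu_i}\le Z_i/4+Cq\le Z_i$. Moreover $\omega_0\ge m(y)$ on
$B(y,1)$, and therefore
\begin{equation}\label{m}
\int m\le q,\qquad\sup m\le Cq,\qquad\omega\ge cm .
\end{equation}

\medskip
{\it Step 2. The cut-off.} Let
\[
E:=\{y:F_{r-1}(y-x)<vG(y-x')\},
\]
and let $E_t$ be the open $t$-neighbourhood of $E$. We claim that
\begin{equation}\label{basins}
vG(y-x')\le m(y)\ \text{ for }y\notin E,\qquad
G(y-x)\le m(y)\ \text{ for }y\in E_2 .
\end{equation}
The first inequality follows from the definition of $E$ and from $G\le F_{r-1}$.
For the second, pick $y'\in E$ with $|y-y'|<2$. As $r-1=r_1+2$,
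\[
G(y-x)\le F_{r-1}(y'-x)<vG(y'-x')\le vF_{r-1}(y-x'),
\]
and of course $G(y-x)\le F_{r-1}(y-x)$.

For small $c_1$, \eqref{m} gives $\sup m<\min(1,v)$. Since $G=1$ on $B(0,r_1)$, it
follows from \eqref{basins} that
\begin{equation}\label{balls}
B(x',r_1)\subset E,\qquad B(x,r_1)\cap E_2=\emptyset .
\end{equation}
Let $u$ be the convolution of ${\bf 1}_{E_1}$ with a fixed smooth probability
density supported in $B(0,1)$. Then $u=1$ on $E$, the function $u$ and its
derivatives vanish outside $E_2$, and $\|u\|_{C^2}\le C$.

\medskip
{\it Step 3. The two integrals.} By \eqref{balls}, $g_0$ and $g_1$ vanish on
$E^c\supset\{u<1\}$. Using \eqref{jG}, \eqref{basins} and \eqref{m}, we find
\[
I_2\le C\int_{E^c}\frac{v^2G(y-x')^2}{\omega(y)}\,dy\le C\int m\le Cq .
\]
For $I_1$ we apply \eqref{I1} to each summand of $\nu$. By \eqref{flux},
$\int|j[\omega]|\le C\int|\nabla\omega|\le Cq$. As $\|u\|_{C^2}\le C$, the summands
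$\omega$ and $qe_\eta$ contribute at most $Cq$.

There remains $\phi(\cdot-x)$. By \eqref{balls}, $u$ vanishes within distance $1$ of
its support. Its contribution to \eqref{I1} is therefore
\[
\int|j[\phi](y-x)|\,|\nabla u(y)|\,dy
+\int\phi(y-x)\int_{|z|\ge1}u(y+z)F(z)\,dz\,dy .
\]
In the second integral $F(z)\le C\bar F(z)\le CG(y+z-x)$. Together with \eqref{jG},
this shows that both integrals are at most $C\int_{E_2}G(y-x)\,dy$. By
\eqref{basins} and \eqref{m}, this is at most $Cq$. \qed

\end{document}
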